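# The Firing Rate Distribution of a Single Cell Determines a Generic Sigmoidal Network with Correlated Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firing rate models are usually compared with data through a few low-order statistics of the recorded cells. We show that the exact distribution of one cell contains far more. Consider a network of Wilson–Cowan type with logistic (tanh) transfer functions, driven by nondegenerate white noise that is correlated between cells. For every wiring diagram and almost all parameter values, the stationary distribution of one cell's firing rate determines the entire network upstream of that cell: the number of cells, every synaptic weight, the mean inputs, the noise covariances and the time constants. Uniqueness holds up to the symmetries of the model, both among generic networks of any size and among all networks with no more parameters. The coupling may be strong and recurrent, and no time series or stimulus is used. For a given wiring diagram and compact parameter range, finitely many moments generically suffice, and $n$ independent samples give an error of order $n^{-1/2}$. In the worst case, however, the number of samples must grow exponentially with the number of cells.

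## I. Introduction

A recording reaches few of the cells in a circuit, and the synapses among the others cannot be measured directly. Firing rate models are used to bridge this gap: one computes the statistics of the recorded cells as a function of the unknown couplings, and keeps the couplings that fit the data [2]. Barreiro and Ly [1] made the forward computation fast for heterogeneous networks with correlated background noise, by treating each pair of activities as normally distributed. Behind this program lies the question of how much of a network its stationary statistics can reveal at all.

One would expect the answer to be very little. A normal marginal carries two numbers, while $N$ cells have on the order of $N^2$ parameters. Hidden cells distort measured interactions [3], and shared input imitates coupling. The uniqueness theorems we know for stationary data start from the joint distribution of all variables (Sec. VII).

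Here we prove that, in the model of [1] with generic parameters, **the stationary distribution of a single cell determines everything upstream of it**, up to the symmetries of the model. This includes synapses between cells that are never recorded and lie many steps from the recorded one. The genericity conditions require that every cell share some noise, however little, with the recorded cell.

That shared noise is what makes the proof work. When the recorded cell fluctuates far below threshold, it drags each hidden cell into an exponential tail of its sigmoid, at a rate $r_l$ specific to that cell. Each cell therefore leaves an exponentially small signature in the recorded distribution, and interactions appear at sums of these rates. A Laplace transform turns the signatures into isolated singularities, from which we recover the network one layer at a time.

## II. Neural Network Model

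The activities $x_1,\dots,x_N$ obey

$$\tau_j\frac{dx_j}{dt}=-x_j+\mu_j+\sigma_j\xi_j(t)+\sum_{l=1}^N g_{jl}F(x_l),\qquad F(x)=\frac1{1+e^{-x}}.\tag{1}$$

Here $\tau_j,\sigma_j>0$, and the Gaussian white noises satisfy $\langle\xi_j(t)\xi_l(t')\rangle=c_{jl}\delta(t-t')$ for a positive definite correlation matrix $(c_{jl})$. The cell-specific sigmoids $\frac12[1+\tanh((x-x_{rev,j})/x_{sp,j})]$ of [1] reduce to $F$ under an affine change of each activity, which leaves the firing rates unchanged. The pattern of nonzero entries of $G=(g_{jl})$ is the *wiring diagram*. Autapses are allowed.

The noise is nondegenerate and the drift is a bounded perturbation of a stable linear one, so there is a unique stationary distribution [15]. Brackets $\langle\cdot\rangle$ denote averages under it. We observe only the distribution of the firing rate $F(x_1)$, or equivalently that of $x_1$. The other cells are *hidden*.

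A cell with no directed path to cell 1 cannot affect $x_1$, so throughout we assume that **every hidden cell has such a path**. Three symmetries also preserve the observed distribution:

- relabeling the hidden cells;
- changing the unit of time;
- replacing a hidden $x_l$ by $-x_l$, which gives another network of the form (1) because $F(-x)=1-F(x)$.

We call a network *normalized* if $\tau_1=1$ and $c_{1l}>0$ for all $l$. The last two symmetries achieve this whenever all $c_{1l}\ne0$. Table I collects our notation. We write $\mathbb N=\{0,1,2,\dots\}$ and $|\nu|=\sum_l\nu_l$.

**Table I.** Quantities attached to a normalized network.

| Symbol | Definition |
|---|---|
| $\lambda_j,\ \Lambda,\ W$ | $\lambda_j=1/\tau_j$, $\ \Lambda=\mathrm{diag}(\lambda_j)$, $\ W=\Lambda G$ |
| $\Sigma_{jl}$ | $c_{jl}\sigma_j\sigma_l/(\tau_j+\tau_l)$, the covariance without coupling |
| $r_l,\ \gamma_l$ | $r_l=\Sigma_{1l}>0$, $\ \gamma_l=g_{1l}/r_l$ |
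| $V_{jl}$ | $\lambda_j(\Sigma_{jl}\gamma_l-g_{jl})$ |
| $Q(\theta)$ | $\frac12\theta^T\Sigma\theta+\mu\cdot\theta$ |
| $\mathcal I$ | the direct inputs $\{l:g_{1l}\neq0\}$ |
| $\mathcal P$ | the cells with an outgoing synapse (all cells, except possibly cell 1) |
| $k(\nu)$ | the number of $l\notin\mathcal I$ with $\nu_l>0$, for $\nu\in\mathbb N^N$ |

A multi-index $\nu\in\mathbb N^N$ is *full* if its support is $\mathcal P$. Define polynomials in $\eta\in\mathbb C^N$ by $L_0=1$ and

$$\begin{aligned}(r\cdot\nu)L_\nu(\eta)={}&\sum_{l\in\mathcal I}W_{1l}\sum_{n=1}^{\nu_l}(-1)^{n-1}L_{\nu-ne_l}(\eta+ne_l)\\&+\sum_{l\notin\mathcal I,\ \nu_l>0}(-1)^{\nu_l}(\eta^TW)_l\,L_{\nu-\nu_le_l}(\eta+\nu_le_l),\end{aligned}\tag{2}$$

and put $\ell_\nu=L_\nu(0)$. A normalized network is *regular* if the following four conditions hold.

- **(R1)** The numbers $r_1,\dots,r_N$ are linearly independent over $\mathbb Q$.
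- **(R2)** No $\alpha\in\mathbb N^N$ with $|\alpha|\ge2$ satisfies $\alpha\cdot\lambda=1$.
- **(R3)** $\sum_lV_{jl}\ne0$ for every hidden cell $j$.
- **(R4)** For every full $\nu$, we have $\ell_\nu\ne0$ and $\limsup_{n\to\infty}|\ell_{n\nu}|^{1/n}=1$.

Condition (R2) holds whenever all $\tau_l<2\tau_1$, and in particular for equal time constants.

**Theorem 1.**

*(a) Suppose that $F(x_1)$ has the same stationary distribution in two regular networks, of any sizes and wiring diagrams. Then they have the same number of cells and, after relabeling the hidden cells, the same $g_{jl}$, $\mu_j$, $\sigma_j$, $c_{jl}$ and $\tau_j$.*

*(b) Fix a wiring diagram and any normalized $\mu,\sigma,c,\tau$ that satisfy (R1) and (R2), with all $c_{jl}\ne0$. Then the network is regular for Lebesgue-almost every choice of weights.*

Conditions (R1) and (R2) fail only on countably many hypersurfaces. Thus almost every normalized network on every wiring diagram is regular. We prove (a) in Sec. III and (b) in Sec. V. Section VI compares a generic network with networks that need not be regular.

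## III. Reconstruction Method

### A. A transform of the recorded distribution

Divide the moment generating function by its value without coupling:

$$U(\theta)=e^{-Q(\theta)}\langle e^{\theta\cdot x}\rangle .$$

In any normalized network there are $U_\infty,c>0$ such that

$$U(-se_1)=U_\infty+O(e^{-cs})\qquad(s\to+\infty).\tag{3}$$

This is proved in Sec. VIII. It gives $\log\langle e^{-sx_1}\rangle=\frac12\Sigma_{11}s^2-\mu_1s+\log U_\infty+o(1)$. The data therefore determine $r_1=\Sigma_{11}$, $\mu_1$ and $U_\infty$. They also determine the value at $\eta=0$ of

$$u(z,\eta)=\frac1{U_\infty}\int_1^\infty e^{zs}\,U(\eta-se_1)\,ds,\qquad \operatorname{Re}z<0,\quad\eta\in\mathbb C^N.\tag{4}$$

We describe the singularities of $u$ using the exponential integrals $\phi_\kappa(z)=\int_1^\infty e^{zs}s^{-\kappa}ds$, continued to the upper half-plane. Up to an entire function, $\phi_\kappa$ equals $-z^{\kappa-1}\log(-z)/(\kappa-1)!$ for positive integers $\kappa$, and $\Gamma(1-\kappa)(-z)^{\kappa-1}$ for all other real $\kappa$ [16]. Also,

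$$\phi_\kappa'=\phi_{\kappa-1},\qquad(\kappa-1-z\partial_z)\phi_\kappa=e^z.\tag{5}$$

Let $\Omega_R=\{\operatorname{Im}z>0,\ \operatorname{Re}z<R\}$. Let $\mathcal H^m_R$ be the space of holomorphic functions on $\Omega_R\times\mathbb C^N$ whose $z$-derivatives of orders $0,\dots,m$ are bounded on bounded subsets of $\Omega_{R'}\times\mathbb C^N$, for every $R'<R$. An expansion in the functions $\phi_\kappa(z-t)$, with $t$ real, *holds on* $\Omega_R$ if, for each $m$, subtracting its finitely many terms with $t<R$ and $\kappa\le m+2$ leaves an element of $\mathcal H_R^m$.

Such expansions can be differentiated term by term. Their coefficients are unique at each fixed $\eta$, since the term with the smallest $\kappa$ dominates the blow-up of high derivatives at $t$.

We record the coefficients in formal power series in $q=(q_1,\dots,q_N)$, with coefficients polynomial in $\eta$. On such series define

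$$\partial_l=q_l\frac{\partial}{\partial q_l},\qquad \partial_r=\sum_lr_l\partial_l,\qquad E=\sum_j\lambda_j\eta_j\frac{\partial}{\partial\eta_j},$$

$$(T_lA)(\eta)=\sum_{n\ge1}(-1)^{n-1}q_l^nA(\eta+ne_l),\qquad\mathcal K=\partial_r-\sum_lW_{1l}T_l .$$

**Proposition 2.** *In every normalized network, $u$ continues holomorphically to $\operatorname{Im}z>0$, and on every $\Omega_R$*

$$u(z,\eta)\sim\sum_{\nu\in\mathbb N^N}\sum_{\kappa\ge0}e^{Q(\nu)+\nu^T\Sigma\eta}A_{\nu,\kappa}(\eta)\,\phi_\kappa(z-r\cdot\nu).\tag{6}$$

*Here $A_{0,\kappa}=\sum_{\alpha\cdot\lambda=\kappa}h_\alpha\eta^\alpha$ for certain constants $h_\alpha$, with $h_0=1$ and $h_{e_1}=0$. The series $A_\kappa=\sum_\nu A_{\nu,\kappa}q^\nu$, taken to be zero for $\kappa<0$, satisfy*

$$\mathcal KA_\kappa=\big(E-\kappa+1+\eta^T\Lambda\Sigma\,\partial\big)A_{\kappa-1}-\sum_l(\eta^TW)_l\,T_lA_{\kappa-1},\tag{7}$$

*where $\partial=(\partial_1,\dots,\partial_N)^T$.*

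The derivation is in Sec. VIII. The coefficient of $q^\nu$ on the left of (7) is $(r\cdot\nu)A_{\nu,\kappa}$ plus terms with smaller $|\nu|$. So (7) determines every coefficient from the constants $h_\alpha$. Since $\lambda_1=1$, only exponents of the form $\kappa=\alpha\cdot\lambda$ occur.

Let $\mathcal C(t,\kappa)$ be the coefficient of $\phi_\kappa(z-t)$ in $u(z,0)$. These numbers are determined by the data. Under (R1),

$$\mathcal C(r\cdot\nu,\kappa)=e^{Q(\nu)}A_{\nu,\kappa}(0).\tag{8}$$

### B. The leading coefficients

We have no formula for the $h_\alpha$, so we must track where they enter. By linearity, $A=\sum_\alpha h_\alpha A^\alpha$, where $A^\alpha$ solves (7) with constant term $\eta^\alpha$ at $\kappa=\alpha\cdot\lambda$ and constant term zero at other $\kappa$. We claim that

$$\begin{gathered}A^\alpha_{\nu,\kappa}=0\quad\text{unless }\ \kappa-\alpha\cdot\lambda-k(\nu)\in\mathbb N,\\A^\alpha_{\nu,\ \alpha\cdot\lambda+k(\nu)}=(\eta+\nu)^\alpha L_\nu(\eta).\end{gathered}\tag{9}$$

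To see this, induct on $|\nu|$ and then on $\kappa$. The operators $T_l$ inside $\mathcal K$ have $l\in\mathcal I$, so they preserve $k(\nu)$. The right side of (7) raises $\kappa$ by one. It raises $k$ only through the term of $T_l$ with $l\notin\mathcal I$ and $n=\nu_l$, and then by exactly one. This proves the first line of (9) and shows that (7) reduces to (2) at the lowest order. The second line follows because each step of (2) preserves $\eta+\nu$.

Write $B=A^0$, which does not involve the unknown constants. Set $\beta_l=h_{e_l}$ if $\lambda_l=1$, and $\beta_l=0$ otherwise, so that $\beta_1=0$. By (9) and (R2),

$$A_{\nu,\kappa}(0)=\begin{cases}0=B_{\nu,\kappa}(0),&\kappa<k(\nu),\\ \ell_\nu=B_{\nu,\kappa}(0),&\kappa=k(\nu),\\ B_{\nu,\kappa}(0)+(\beta\cdot\nu)\,\ell_\nu,&\kappa=k(\nu)+1.\end{cases}\tag{10}$$

Put $F_l=q_l/(1+q_l)$, $F_l'=\partial_lF_l$ and $a=\prod_l(1+q_l)^{\gamma_l}$. For any series $v$ that does not depend on $\eta$, direct calculation gives

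$$\mathcal K(av)=a\,\partial_rv,\qquad\mathcal K(a\eta_jv)=a\,(\eta_j\partial_rv-W_{1j}F_j'v).\tag{11}$$

The first two orders of (7) are therefore

$$B_0=a,\qquad\mathcal KB_1=a\sum_{j,l}\eta_jV_{jl}F_l.\tag{12}$$

### C. Proof of Theorem 1(a)

Take two regular networks with the same distribution of $x_1$, and mark the second by tildes. They share $r_1$, $\mu_1$ and all the numbers $\mathcal C(t,\kappa)$.

**Step 1: the cells.** Let $\mathcal Z$ be the set of $t$ such that $\mathcal C(t,\kappa)\neq0$ for some $\kappa$. By (7), $\mathcal Z$ lies in the semigroup $\mathcal S$ generated by $\{r_l:l\in\mathcal P\}$ and $0$. By (10) and (R4), it contains $r\cdot\nu$ for every full $\nu$. Using (R1), we obtain

$$\mathcal S=\{t:\ \text{for some }t_0,\ \ t_0+nt\in\mathcal Z\text{ for all }n\in\mathbb N\}.$$

The numbers $r_l$ with $l\in\mathcal P$ are exactly the nonzero elements of $\mathcal S$ that are not sums of two nonzero elements. Those different from $r_1$ correspond to the hidden cells. Hence $\tilde N=N$, and after relabeling, $\tilde r=r$ and $\tilde{\mathcal P}=\mathcal P$.

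**Step 2: the background input.** Let $\nu$ be full. Comparing the first nonzero coefficients at $t=n\,r\cdot\nu$ gives $e^{Q(n\nu)}\ell_{n\nu}=e^{\tilde Q(n\nu)}\tilde\ell_{n\nu}$. Thus

$$|\ell_{n\nu}|^{1/n}=|\tilde\ell_{n\nu}|^{1/n}\exp\!\Big(\tfrac n2\,\nu^T(\tilde\Sigma-\Sigma)\nu+\nu\cdot(\tilde\mu-\mu)\Big).$$

Since both networks satisfy (R4), both terms in the exponent vanish. This holds for every full $\nu$. We already know $\mu_1$ and the first row $r$ of $\Sigma$, so $\tilde\Sigma=\Sigma$ and $\tilde\mu=\mu$.

The process $-x$ is a network with the same $\Lambda,\Sigma,G$ and with mean input $-\mu-G\mathbf 1$. It is again regular, and the data determine the distribution of $-x_1$. Applying the same argument to it gives

$$\tilde G\mathbf 1=G\mathbf 1.\tag{13}$$

**Step 3: the synapses onto the recorded cell.** Now $\tilde Q=Q$, so (8) gives

$$\tilde A_{\nu,\kappa}(0)=A_{\nu,\kappa}(0)\qquad\text{for all }\nu,\kappa.\tag{14}$$

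Since $A_{e_l,0}=g_{1l}/r_l$, the first rows of $G$ and $\tilde G$ agree. The networks therefore share $\gamma$, $a$, $\mathcal K$, $\mathcal I$ and $k(\cdot)$. By (10) they also share every $\ell_\nu$.

**Step 4: the hidden synapses and time constants.** Let $S_i$ be the set of cells whose shortest path to cell 1 has $i$ synapses. Thus $S_0=\{1\}$ and $S_1\subset\mathcal I\subset S_0\cup S_1$. We show by induction on $d$ that $\lambda_j$, $\beta_j$ and row $j$ of $G$ agree in the two networks for all $j\in S_d$. Step 3 settles $d=0$.

Let $d\ge1$ and assume the claim for smaller distances. The networks then have the same $S_0,\dots,S_d$. Put $\Delta_m=B_m-\tilde B_m$ and $\delta V=V-\tilde V$. Let $X_i$ be the space of vectors $\eta$ supported on $S_0\cup\dots\cup S_i$.

*The first order at which the networks can differ.* For $1\le i<d$, Eq. (7) restricted to $X_i$ has the same coefficients in both networks. It determines $B_m$ on $X_i$ from $B_{m-1}$ on $X_{i+1}$. Since $\Delta_0=0$, it follows that

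$$\Delta_m=0\ \text{ on }X_i\qquad\text{whenever }i\ge1\text{ and }m+i\le d.\tag{15}$$

Let $\partial_r^{-1}q^\nu=q^\nu/(r\cdot\nu)$ for $\nu\ne0$. Working down from layer $d$, define

$$v_j=\partial_r^{-1}\sum_l\delta V_{jl}F_l\quad(j\in S_d),\qquad v_j=-\partial_r^{-1}\!\!\sum_{l\in S_{i+1}}\!\!W_{jl}F'_lv_l\quad(j\in S_i,\ 0\le i<d).$$

We claim that

$$\begin{aligned}\Delta_{d+1-i}&=a\sum_{j\in S_i}\eta_jv_j&&\text{on }X_i\quad(2\le i\le d),\\ \Delta_d&=a\Big(\sum_{j\in S_1}\eta_jv_j-v_1\Big)&&\text{on }X_1.\end{aligned}\tag{16}$$

Both sides have zero constant term in $q$. By (11), it is enough to check, for $i=d,\dots,1$, that $\mathcal K\Delta_{d+1-i}=a\sum_{j\in S_i}\eta_j\partial_rv_j$ on $X_i$.

For $i=d$ this follows from (12). For $i<d$, subtract the two copies of (7). The first term on the right vanishes by (15). On $X_i$, the case $i+1$ of (16) shows that $T_l\Delta_{d-i}$ equals $aF_l'v_l$ for $l\in S_{i+1}$, and vanishes for $l$ in earlier layers. Among the cells of $S_0\cup\dots\cup S_i$, only those of $S_i$ receive synapses from $S_{i+1}$, and none receives synapses from later layers. This proves (16).

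Setting $\eta=0$ gives $\Delta_d(0)=-av_1$, where

$$v_1=(-1)^d\sum_\pi\sum_lW_{1j_1}W_{j_1j_2}\cdots W_{j_{d-1}j_d}\ \delta V_{j_dl}\ I_{\pi,l},\tag{17}$$

$$I_{\pi,l}=\partial_r^{-1}F'_{j_1}\,\partial_r^{-1}F'_{j_2}\cdots\partial_r^{-1}F'_{j_d}\,\partial_r^{-1}F_l .$$

Here $\pi=(j_1,\dots,j_d)$ runs over $S_1\times\dots\times S_d$, and each operator acts on everything to its right. Every monomial of $I_{\pi,l}$ has support $\pi\cup\{l\}$ and degree at least $d+1$.

*Removing the unknown constants.* By (10) and (14), the coefficient of $q^\nu$ in $av_1$ is

$$0\quad\text{if }k(\nu)\ge d,\qquad\qquad\big((\beta-\tilde\beta)\cdot\nu\big)\,\ell_\nu\quad\text{if }k(\nu)=d-1.\tag{18}$$

Given $j\in S_d$, take a shortest path $j=j_d\to\dots\to j_1\to1$ and let $\nu=e_{j_1}+\dots+e_{j_d}$. Then $k(\nu)=d-1$. Also $\ell_\nu\ne0$, because (2) can remove these cells only in the order $j_1,\dots,j_d$. But $av_1$ has no monomial of degree $d$. So (18) and the induction hypothesis give $\beta_j=\tilde\beta_j$.

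Now let $\nu$ have a support of the form $\pi\cup\{l\}$. The series $a^{-1}$ involves only the variables in $\mathcal I$. The coefficient of $q^\nu$ in $v_1$ is therefore a combination of coefficients of $av_1$ at indices $\nu'$ that agree with $\nu$ outside $\mathcal I$. Each such $\nu'$ either has $k(\nu')\ge d$, or has $k(\nu')=d-1$ and support in $S_0\cup\dots\cup S_d$. In both cases (18) vanishes. Hence $v_1=0$.

*Linear independence of the $I_{\pi,l}$.* It suffices to compare series with the same support. If $l\in\pi$, the monomial $q_lq_{j_1}\cdots q_{j_d}$ occurs in $I_{\pi,l}$ and in no other series with that support. If $l\notin\pi$ and $\nu$ has support $\pi\cup\{l\}$, the coefficient of $q^\nu$ is $(-1)^{|\nu|-d-1}$ times

$$\frac{\nu_{j_1}\cdots\nu_{j_d}}{r_l\nu_l\,(r_l\nu_l+r_{j_d}\nu_{j_d})\cdots(r_l\nu_l+r_{j_d}\nu_{j_d}+\dots+r_{j_1}\nu_{j_1})}.$$

This rational function has a pole along $\nu_l=0$. Any other pair with the same support has a different last index $l'$, and all its denominator factors involve $\nu_{l'}$, so it has no such pole. A linear relation valid at all positive integer points would be an identity of rational functions, so the series are independent.

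Every $j\in S_d$ has a path with a nonzero product of weights. Hence (17) and $v_1=0$ give

$$\lambda_j(\Sigma_{jl}\gamma_l-g_{jl})=\tilde\lambda_j(\Sigma_{jl}\gamma_l-\tilde g_{jl})\qquad\text{for all }l.$$

Summing over $l$ and using (13) and (R3) gives $\tilde\lambda_j=\lambda_j$. Then $\tilde g_{jl}=g_{jl}$ for all $l$, which completes the induction.

Finally, $\Sigma$ and the time constants determine every $\sigma_j$ and $c_{jl}$. ∎

## IV. Example Networks and Results

**All-to-all coupling.** Suppose that $g_{1l}\neq0$ for every $l$. Then $k(\nu)=0$, and (12) gives $\ell_\nu=\prod_l\binom{\gamma_l}{\nu_l}$. Condition (R4) says simply that no $\gamma_l$ is a positive integer, so all four conditions are explicit.

For a regular network of this kind, the leading singularities of $u(z,0)$ are simple poles, with coefficients

$$\mathcal C(r\cdot\nu,0)=e^{Q(\nu)}\prod_l\binom{\gamma_l}{\nu_l}.$$

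For example, the background covariance of two distinct hidden cells is

$$\Sigma_{jl}=\log\frac{\mathcal C(r_j+r_l,0)}{\mathcal C(r_j,0)\,\mathcal C(r_l,0)}.$$

The logarithmic singularities carry the hidden synapses. By (10)–(12),

$$\partial_r\Big(\frac{A_1(0)}a\Big)=\sum_jg_{1j}F_j'\Big(\beta_j+\sum_l\frac{V_{jl}}{r_l}\log(1+q_l)\Big).$$

Network II of [1] has 50 cells, independent Gaussian weights, a dense random correlation matrix and continuously distributed intrinsic parameters. Conditional on positive time constants, it is almost surely regular after normalization. The firing rate distribution of any one of its cells then determines all 3874 normalized parameters, including the 2500 weights, in the sense of Theorem 1.

**An exactly solvable network.** Suppose that $g_{jl}=\Sigma_{jl}\gamma_l$ for all $j,l$, so that $V=0$. Put

$$p(x)\propto e^{-\frac12(x-\mu)^T\Sigma^{-1}(x-\mu)}\prod_l(1+e^{x_l})^{\gamma_l}.$$

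The drift of (1) equals $\Lambda\Sigma\nabla\log p$. The second-order part of the generator is $\sum D_{jl}\partial_{x_j}\partial_{x_l}$, where $D=\frac12(\Lambda\Sigma+\Sigma\Lambda)$. Since $\Lambda\Sigma-D$ is antisymmetric, $p$ is stationary.

This density does not change when the hidden time constants are varied slightly at fixed $\Sigma$, $\mu$ and $G$. So condition (R3) cannot be dropped from Theorem 1(a).

## V. The Regularity Assumption

**Proof of Theorem 1(b).** For a hidden cell $j$, the sum in (R3) is linear in the weights. The coefficient of $g_{1l}$, for $l\in\mathcal I$, is $\lambda_j\Sigma_{jl}/r_l\ne0$. So (R3) fails only on finitely many hyperplanes.

For (R4), keep $\mathcal I$ and $\mathcal P$ fixed by the wiring diagram, and regard $\ell_\nu$ as a polynomial in the entries of $W$ on its edges. Iterating (2) writes $\ell_\nu$ as a sum over chains that descend from $\nu$ to $0$, lowering one coordinate at each step.

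*Upper bound.* Let $W$ range over a bounded complex set. A step from $\nu'$ has weight at most $C/|\nu'|$ if it lowers a coordinate in $\mathcal I$. There are at most $N$ other steps, each of weight at most $C|\nu|/|\nu'|$. A chain is specified by the sizes $|\nu'|$ it visits and the coordinate lowered at each. Hence

$$|\ell_\nu|\le|\nu|^N\prod_{m=1}^{|\nu|}\Big(1+\frac{CN}m\Big)\le C'|\nu|^{C'}.\tag{19}$$

In particular, the upper limit in (R4) never exceeds 1.

*Lower bound at one point.* Let $W^*$ equal $-1$ on the synapses onto cell 1, and $+1$ on all other synapses. Every chain then contributes a nonnegative amount to $(-1)^{|\nu|}\ell_\nu$.

For full $\nu$, consider the chain that removes each hidden cell in a single step, in order of increasing distance, and removes cell 1 last if it belongs to $\mathcal P$. Each cell outside $\mathcal I$ projects to a cell removed earlier, so each step contributes a factor of at least $1/(r\cdot\nu)$. Thus

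$$|\ell_\nu(W^*)|\ge(r\cdot\nu)^{-|\mathcal P|}.\tag{20}$$

So $\ell_\nu$ is a nonzero polynomial, and it vanishes only on a null set.

*From one point to almost all points.* Fix a full $\nu$, and suppose that the upper limit in (R4) is less than 1 on a set of real weights of positive measure. For some $\varepsilon>0$ and $n_0$, the closed set

$$\{W:\ |\ell_{n\nu}(W)|\le e^{-\varepsilon n}\text{ for all }n\ge n_0\}$$

then has positive measure. By polar coordinates, its intersection with some real line through $W^*$ contains a compact set $K$ of positive length. Complexify that line, and choose an open disc containing $K$ and $W^*$.

The set $K$ has positive capacity. By the two-constants theorem [17], there is $\omega\in(0,1]$ such that any polynomial bounded by $M$ on the disc and by $m\le M$ on $K$ is bounded by $m^\omega M^{1-\omega}$ at $W^*$. Together with (19), this makes $\ell_{n\nu}(W^*)$ decay exponentially in $n$, contradicting (20). There are countably many $\nu$, so (R4) holds almost everywhere. ∎

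## VI. Accuracy of the Reconstruction Method

The proof of Theorem 1 uses the extreme tails of the distribution. Estimation can nevertheless be based on ordinary moments of the bounded firing rate.

Fix a wiring diagram with $N$ cells and $N_s$ synapses. Its normalized parameters form an open set $\Theta\subset\mathbb R^P$, where $P=N_s+\frac12N(N+1)+2N-1$. For $\vartheta\in\Theta$, put $m_i(\vartheta)=\langle F(x_1)^i\rangle$. Let $[\vartheta]$ be the finite set of relabelings of $\vartheta$ that lie in $\Theta$.

**Theorem 3.** *For almost every $\vartheta\in\Theta$ the following hold.*

*(a) Any network, regular or not, that has at most $P$ parameters and the same distribution of $F(x_1)$ coincides with $\vartheta$ up to the symmetries of Sec. II.*

*(b) For each compact $K\subset\Theta$ containing $\vartheta$, there are $M$ and $C$ such that*

$$\operatorname{dist}(\vartheta',[\vartheta])\le C\max_{i\le M}|m_i(\vartheta')-m_i(\vartheta)|\qquad(\vartheta'\in K).$$

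*Consequently, the point of $K$ that best matches the first $M$ empirical moments of $n$ independent samples has expected distance $O(n^{-1/2})$ from $[\vartheta]$.*

**Proof.** The functions $m_i$ are real analytic (Sec. IX). We first show that their differentials span $\mathbb R^P$ almost everywhere.

Suppose that their maximal rank on some component of $\Theta$ is less than $P$. Near a point of maximal rank, all the moments are constant on the leaves of a smooth foliation of positive dimension. By Theorem 1(b) and Fubini's theorem, some leaf contains infinitely many regular networks. Moments determine the distribution of a bounded variable, so this contradicts Theorem 1(a). Hence on each component some $P\times P$ Jacobian minor is a nonzero analytic function, and it vanishes only on a null set.

(a) Consider a wiring diagram with at most $P$ parameters, with $\tau_1=1$. Its parameter values that cannot be normalized to a regular network form a null set. Any $P$ moments map that set to a null subset of $\mathbb R^P$, because they are smooth and the domain has dimension at most $P$.

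Almost all of $\Theta$ is covered by countably many charts whose coordinates are $P$ moments, and there are countably many wiring diagrams. So almost no $\vartheta$ shares its distribution with one of these exceptional networks. Theorem 1(a) handles all the others.

(b) Near $[\vartheta]$, the inequality follows from the inverse function theorem. At every other point of $K$, some moment differs from its value at $\vartheta$, by (a). By compactness, finitely many moments separate these remaining points from $\vartheta$ by a positive margin. The last assertion follows because each empirical moment has variance at most $1/n$. ∎

The constants in Theorem 3 depend on the network. No method avoids an exponential cost in the worst case.

**Proposition 4.** *There is $c>0$ such that, for all large $N$, two regular $N$-cell networks exist with the following properties. They have the same wiring diagram, $\tau_j=\sigma_j=1$, and nonzero weights of magnitude between $1/N$ and $2/N$. Their sign patterns differ under every relabeling. Their distributions of $x_1$ are within $e^{-cN}$ in total variation.*

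**Proof.** Take $\mu=0$. Choose off-diagonal correlations in $(\frac14,\frac14+\frac1{4N})$ satisfying (R1), so that $(c_{jl})\succeq\frac12I$. Let cell 1 send no synapses, and let every hidden cell project to all cells. By Theorem 1(b), each of the $2^{N(N-1)}$ sign patterns is realized by a regular network with weights of the stated size.

Half of the noise variance of cell 1 can be taken independent of all other noise, and it does not feed back. So $|\langle e^{i\omega x_1}\rangle|\le e^{-\omega^2/8}$. Also, $x_1$ differs by at most 2 from a centered normal variable of variance $\frac12$.

Reduce $x_1$ modulo $2T$. This changes total variation distances by $O(e^{-T^2/2})$. The Fourier coefficients of the reduced distribution with index larger than $T^2$ in magnitude have absolute sum $O(e^{-T^2})$. Round the remaining coefficients to precision $e^{-T^2}$. This sorts the networks into $\exp(O(T^4))$ classes, each of diameter $O(e^{-T^2/2})$.

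Take $T^2$ to be a small constant times $N$. There are then fewer than $2^{N(N-1)}/(N-1)!$ classes, so some class contains two sign patterns that are not related by relabeling. ∎

Distinguishing these two networks with error probability at most $\frac13$ requires at least $e^{cN}/3$ independent samples.

## VII. Discussion

Inference from stationary snapshots has mostly been studied with all variables observed. Dettmer, Nguyen and Berg [4] gave algorithms for asymmetric networks based on correlations beyond second order. For linear Gaussian dynamics with known noise and a known graph, Dettling *et al.* [5] proved identifiability when the graph has no two-cycles. Recke and Hansen [6] obtained generic identifiability, up to scale, for linear dynamics driven by non-Gaussian noise with independent coordinates. For nonlinear drifts, Schwank and Drton [7] proved uniqueness from the joint density on a given graph without two-cycles, under further conditions such as convexity. Zweig *et al.* [8] used interventions and a small-noise limit. Wakhloo and Mizera [9] recover connections between neurons from high-frequency correlations, which requires temporal data. Theorem 1 assumes a specific nonlinearity, but it uses one scalar marginal, with the graph, the noise and the number of variables all unknown. We know of no earlier result of this kind.

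The closest precedent in spirit is Fefferman's theorem [10] that a generic feedforward tanh network is determined by its input–output map. From that work we take the plan of reading an architecture from complex singularities under irrationality conditions. Sussmann [11] treated one hidden layer, where the same sign and permutation symmetries arise, and Albertini and Sontag [12] treated recurrent networks with controlled inputs. In our setting no input is chosen or observed, and the correlated noise plays its role. Separating exponentially small terms through the singularities of a Laplace-type transform is a standard idea of Borel summation and Écalle's theory of resurgence [13]. The counting in Proposition 4 is a version of the entropy bound for Gaussian mixtures [14].

These results are consistent with the accuracy of the normal approximation reported in [1]. Proposition 4 shows that different circuits can have nearly identical marginals, while Theorem 1 shows that the marginals of generic circuits are never exactly equal. All the information about the hidden network, beyond two numbers, lies in the departure from normality.

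Several limitations remain. The proof uses the exact logistic form of $F$, and we have not studied misspecified transfer functions or implemented an estimator. It needs $c_{1l}\ne0$ for every upstream cell, so independent inputs and the sparse correlations of Network III in [1] are not covered. We also have no upper bound on the number of moments or samples in terms of $N$. It would be useful to know how many cells must be recorded before that number becomes polynomial.

## VIII. Appendix: Derivation of Equations (3), (6) and (7)

### A. Growth estimates

In the stationary state, variation of constants in (1) gives

$$x_j(t)=\mu_j+Z_j(t)+\int_0^\infty\lambda_je^{-\lambda_jt'}\sum_lg_{jl}F(x_l(t-t'))\,dt',$$

where $Z(t)$ is centered normal with covariance $\Sigma$. The integral is bounded. Hence $U$ is entire, and $|\log U(\theta)|\le C|\theta|$ for real $\theta$.

Apply the generator to $e^{\theta\cdot x}$ and average. Using $\theta^TD\theta=\theta^T\Lambda\Sigma\theta$, we obtain

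$$(\Lambda\theta)\cdot\nabla U=\sum_l(\theta^TW)_l\,U_l,\qquad U_l(\theta)=e^{-Q(\theta)}\langle F(x_l)e^{\theta\cdot x}\rangle.\tag{21}$$

The function $Q+\log U$ is convex on $\mathbb R^N$. Comparing its increments along $\eta$ and $T\eta$, for $T\ge1$, gives

$$\log\frac{U(\theta+\eta)}{U(\theta)}\le\frac{T-1}2\,\eta^T\Sigma\eta+\frac{C(2|\theta|+T|\eta|)}T.$$

Take $\theta=-se_1$ and $T=\sqrt s$. For $s\geq1$ and bounded real $\eta$,

$$U(\eta-se_1)\le e^{C\sqrt s}\,U(-se_1).\tag{22}$$

Since $F(x)\le e^x$, this implies $0\le U_l/U\le Ce^{-r_ls+C\sqrt s}$ at $\theta=-se_1$. By (21),

$$\frac d{ds}\log U(-se_1)=-\sum_lW_{1l}\,\frac{U_l(-se_1)}{U(-se_1)}.$$

The right side decays exponentially, which proves (3).

For real $\theta$ and $\omega$ we have $|U(\theta+i\omega)|\le e^{\omega^T\Sigma\omega/2}U(\theta)$. Thus $|U(\eta-se_1)|\le Ce^{C\sqrt s}$ for bounded complex $\eta$, and (4) is holomorphic for $\operatorname{Re}z<0$.

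### B. The equation for the transform

For all real $x$ and every $K\in\mathbb N$,

$$\Big|F(x)-\sum_{n=1}^K(-1)^{n-1}e^{nx}\Big|\le e^{(K+1)x}.$$

Write $\chi_\nu(\eta)=e^{Q(\nu)+\nu^T\Sigma\eta}$ and $\rho=\min_lr_l$. The preceding bounds give, locally uniformly in $\eta$,

$$U_l(\eta-se_1)=\sum_{n=1}^K(-1)^{n-1}\chi_{ne_l}(\eta)\,e^{-nr_ls}\,U(\eta+ne_l-se_1)+O\big(e^{-(K+1)\rho s+C\sqrt s}\big).$$

At $\theta=\eta-se_1$, the operator $(\Lambda\theta)\cdot\nabla$ becomes $s\partial_s+E$. Transforming (21) and integrating by parts in $s$ yields

$$(E-1-z\partial_z)\,u=f,\tag{23}$$

$$f=\sum_l\big((\eta^TW)_l-W_{1l}\partial_z\big)\sum_{n=1}^K(-1)^{n-1}\chi_{ne_l}(\eta)\,u(z-nr_l,\eta+ne_l)+f_K.\tag{24}$$

The remainder $f_K$, which includes the boundary term at $s=1$, is holomorphic for $\operatorname{Re}z<(K+1)\rho$ and all $\eta$. Thus $f$ depends on $u$ only at points at least $\rho$ further to the left. We use this to advance to the right in steps of $\rho$.

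### C. The singularity at the origin

By (24), $f$ is holomorphic for $\operatorname{Re}z<\rho$. Expand $u=\sum_\alpha u_\alpha(z)\eta^\alpha$, and likewise $f$. Then

$$(\alpha\cdot\lambda-1-z\partial_z)\,u_\alpha=f_\alpha.$$

Put $\kappa=\alpha\cdot\lambda$. If $\kappa-1\notin\mathbb N$, this equation has a solution holomorphic at $0$, and its homogeneous solutions are multiples of $(-z)^{\kappa-1}$. If $\kappa-1\in\mathbb N$, then by (5) we can subtract a multiple of $\phi_\kappa$ to cancel the coefficient of $z^{\kappa-1}$ in $f_\alpha$. After that, every solution is holomorphic at $0$. In both cases there is a constant $h_\alpha$ such that $u_\alpha-h_\alpha\phi_\kappa$ is holomorphic for $\operatorname{Re}z<\rho$.

Fix $m$. It remains to sum the terms with $\alpha\cdot\lambda>m+2$. For $i\le m$, set $p=\alpha\cdot\lambda-1-i>1$. For $z\in\Omega_\rho$ with $|z|\le b$,

$$u^{(i)}_\alpha(z)=\Big(\frac z{-b}\Big)^pu^{(i)}_\alpha(-b)-\int_{-b}^z\Big(\frac z\zeta\Big)^pf^{(i)}_\alpha(\zeta)\,\frac{d\zeta}\zeta .$$

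Integrate along the real axis to $-|z|$, and then along the circular arc in the upper half-plane to $z$. On this path $|z|\le|\zeta|\le b$ and $\operatorname{Re}\zeta\le\operatorname{Re}z$. Therefore

$$|u_\alpha^{(i)}(z)|\le|u_\alpha^{(i)}(-b)|+(1+\pi)\sup_{|\zeta|\le b,\ \operatorname{Re}\zeta\le\operatorname{Re}z}|f^{(i)}_\alpha(\zeta)|.$$

Both $u$ and $f$ are entire in $\eta$ on their original domains. By Cauchy's estimates, these bounds are summable against $|\eta^\alpha|$, uniformly for bounded $\eta$ and $\operatorname{Re}z\le R'<\rho$. The sum over $\alpha\cdot\lambda>m+2$ therefore lies in $\mathcal H^m_\rho$. This proves (6) on $\Omega_\rho$.

For real $t$, Eq. (3) shows that $u(z,te_1)-\phi_0(z)$ is holomorphic near $z=0$. Uniqueness of the coefficients gives $h_0=1$ and $h_{e_1}=0$.

### D. The remaining singularities

Define the $A_{\nu,\kappa}$ from the $h_\alpha$ by (7). Suppose that (6) holds on $\Omega_R$ for some $R\ge\rho$. Choose $K$ with $K\rho\ge R$ in (24), and use the identity

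$$\chi_{ne_l}(\eta)\,\chi_{\nu-ne_l}(\eta+ne_l)=\chi_\nu(\eta).$$

Then $f$ has an expansion on $\Omega_{R+\rho}$. Its coefficient of $\chi_\nu\,\phi_{\kappa-1}(z-r\cdot\nu)$ is the coefficient of $q^\nu$ in

$$\sum_l(\eta^TW)_lT_lA_{\kappa-1}-\sum_lW_{1l}T_lA_\kappa.\tag{25}$$

Now apply $E-1-z\partial_z$ to the terms of (6). By (5), and up to entire functions, the coefficient of the same function is

$$(E-\kappa+1+\eta^T\Lambda\Sigma\nu)A_{\nu,\kappa-1}-(r\cdot\nu)A_{\nu,\kappa}.\tag{26}$$

Equation (7) says exactly that these two coefficients agree.

Let $w$ be $u$ minus the terms of (6) with $r\cdot\nu<R+\rho$ and $\kappa\le m+3$. Then $w\in\mathcal H_R^m$, and $\psi=(E-1-z\partial_z)w$ extends to an element of $\mathcal H^m_{R+\rho}$. Since

$$\frac d{dt}\big[t\,w(tz,t^{-\Lambda}\eta)\big]=-\psi(tz,t^{-\Lambda}\eta),$$

we have

$$w(z,\eta)=\tfrac12\,w\big(\tfrac z2,2^\Lambda\eta\big)-\int_{1/2}^1\psi(tz,t^{-\Lambda}\eta)\,dt .$$

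The right side belongs to $\mathcal H^m_{R+\rho}$, because $R+\rho\le2R$. It continues $w$, and hence $u$, to $\Omega_{R+\rho}$. As $m$ was arbitrary, (6) holds there. Induction proves Proposition 2. ∎

## IX. Appendix: Analytic Dependence on the Parameters

Let $b(x)=\Lambda(-x+\mu+GF(x))$ be the drift. Let $\mathcal V$ be the Hilbert space of functions $f$ with $\nabla f$ and $(1+|x|)f$ in $L^2(\mathbb R^N)$. It embeds compactly in $L^2$.

Put $\varphi=e^{-\varepsilon|x|^2/2}$. For a density $\varphi f$ and a test function $v/\varphi$, the stationary Fokker–Planck equation reads

$$\mathfrak a(f,v):=\int(\nabla v+\varepsilon xv)\cdot\big[D(\nabla f-\varepsilon xf)-bf\big]\,dx=0.$$

The form $\mathfrak a$ is bounded on $\mathcal V\times\mathcal V$ and depends analytically on the parameters. For small $\varepsilon>0$, locally uniformly in the parameters,

$$\mathfrak a(f,f)=\int\nabla f\cdot D\nabla f+\big(\tfrac12\operatorname{div}b-\varepsilon x\cdot b-\varepsilon^2x\cdot Dx\big)f^2\ \ge\ c\|f\|_{\mathcal V}^2-C\|f\|_{L^2}^2.$$

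So $\mathfrak a$ defines a Fredholm operator of index zero from $\mathcal V$ to $\mathcal V^*$. Since $\mathfrak a(f,\varphi)=0$ for all $f$, its kernel is nontrivial.

If $f$ lies in the kernel, then $\varphi f\,dx$ is a finite signed invariant measure. To see this, test the equation against the Markov semigroup applied to a smooth compactly supported function, which has bounded derivatives. The positive and negative parts of an invariant measure are invariant. Hence $\varphi f$ is a multiple of the stationary density, which we write as $\varphi f_*$.

Consider the operator

$$f\mapsto\mathfrak a(f,\cdot)+(f,\varphi)_{L^2}\,(\varphi,\cdot)_{L^2}.$$

If it annihilates $f$, testing against $\varphi$ shows that $\varphi f$ has zero mass, and then $f=0$. It is therefore invertible, and it maps $f_*$ to $(\varphi,\cdot)_{L^2}$. Its inverse depends analytically on the parameters. So do $f_*$ and the moments $m_i=(f_*,F(x_1)^i\varphi)_{L^2}$. ∎
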